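# The Limits of Quickscore Inference with Logical Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the troubleshooting framework of Warnquist, Kvarnström and Doherty, faults cause symptoms, and an observation may depend on the symptoms through any Boolean function. When the faults are independent and the function is a disjunction, their Quickscore Variant processes an observation exactly in linear time. We study how far this can be extended. The governing quantity is the sparsity $s$ of the function, the number of nonzero terms in its inclusion–exclusion expansion.

Assume a circuit form of FPT ≠ W[1], and allow each function to be precompiled. Then exact inference for a class of functions takes polynomial time if and only if the class has polynomial sparsity. The class is arbitrary, and the hardness persists when faults are rare and all symptom causes have the same fixed probability in $(0,1)$.

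Unconditionally, every function has a small model on which every variable elimination scheme needs a table with $s$ entries.

For monotone functions and noise-free observations, even a rough approximation of the posterior in quasi-polynomial time requires quasi-polynomial sparsity. This last result assumes that 3-SAT needs circuits of size $2^{N^\varepsilon}$ for some $\varepsilon>0$.

## 1 Introduction

This paper is about the cost of processing one test result during troubleshooting. A planner that compares possible actions needs the probability of each test outcome and the fault probabilities that would follow from it. These queries are made many times for each recommendation. The person who models a vehicle therefore needs to know which kinds of test keep them cheap.

### 1.1 Background

Warnquist et al. [24] model a test by a *logical dependency*, a Boolean function $\phi$ of the set $S$ of present symptoms. Their independent fault model, which is also a part of their combined model, requires an exact Bayesian update for such a test. For disjunctions they obtain linear time by adapting Heckerman's Quickscore algorithm [13]. For other functions they rely on general Bayesian network inference, and they advise against complex non-disjunctive dependencies on many symptoms.

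Some restriction is necessary, since a conjunction of many symptoms can express set cover. This leaves the question of which other functions must be avoided, and whether a different algorithm could handle functions for which inclusion–exclusion fails.

### 1.2 Contributions

Every function of $m$ symptoms has a unique expansion

$$\phi(S)=\sum_{A\subseteq[m]}c_A\,[S\cap A=\emptyset]. \tag{1}$$

The number of nonzero coefficients is its *sparsity* $s$. Quickscore extends routinely to an algorithm whose cost is $s$ times the model size (Theorem 1). Our contributions are three kinds of lower bound.

- **Exact inference.** For *every* function with $s\ge N^K$, computing outcome probabilities is as hard as finding a $K$-clique among $N$ vertices, under a randomized reduction (Theorem 2, with $N$ a power of two). Under a circuit form of FPT ≠ W[1], polynomial sparsity is therefore the exact boundary of tractability (Corollary 1).
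- **Unconditional bounds.** On almost all fully connected models with $3\lceil\log_2s\rceil$ faults, variable elimination needs a table with $s$ entries, however the network is rewritten (Theorem 3). We also determine exactly how many real numbers a continuous summary of a large group of faults must contain (Theorem 4).
- **Approximate inference.** For monotone functions and noise-free observations, allowing an additive error of $1/3$ does not enlarge the classes that can be handled in quasi-polynomial time. This assumes a weakly exponential circuit lower bound for 3-SAT (Theorem 5 and Corollary 2).

The main difficulty is that an arbitrary function offers no known structure from which to build a reduction. We instead hash its terms onto the candidate solutions of the clique problem. Noisy symptom causes turn out to be expressive enough to evaluate the hash function.

Sections 2 and 3 give examples and definitions. Sections 4 and 5 treat exact and approximate inference. Related work and conclusions follow, and the proofs are in the appendix.

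## 2 Application Example

One test discussed in [24] responds when the engine starts and a cylinder is weak. Its authors reinterpret it to obtain a disjunction. Let symptom 1 be failure to start, and let symptoms $2,\dots,m$ be weak cylinders. Then

$$\neg S_1\wedge(S_2\vee\dots\vee S_m)=[S\cap\{1\}=\emptyset]-[S\cap[m]=\emptyset],$$

so this test has two terms as it stands. Table 1 lists other rules that a designer might use to raise a trouble code.

| The code is raised when | Sparsity |
|---|---|
| some symptom is present | $2$ |
| each of $g$ disjoint groups has a symptom present | $2^g$ |
| the first present symptom in a fixed order belongs to a given set | at most $m+1$ |
| at least $K$ symptoms are present | $1+\sum_{j<K}\binom mj$ |
| both symptoms in one of $g$ disjoint pairs are present | $3^g+1$ |
| all symptoms are present | $2^m$ |

Table 1: Sparsity of some logical dependencies.

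The entries follow by multiplying out in the variables $[j\notin S]$. For the threshold rule, the complement of a set of size $j<K$ has coefficient $\pm\binom{m-j-1}{K-j-1}$. All these rules are easy to evaluate, and the last even has tensor rank one, yet their sparsities differ exponentially.

## 3 Problem Formulation

### 3.1 Diagnostic Model

We consider one observation event in an independent fault state [24, Definition 1]. There are $n$ faults and $m$ symptoms. Fault $i$ is present with probability $\pi_i$. If present, it causes symptom $j$ with probability $p_{i,j}$. All these choices are independent, and $S$ is the set of symptoms with an active cause. The *model size* $L$ is $m+n$ plus the number of nonzero $p_{i,j}$.

The observation $O$ reports $\phi(S)$, with false positive probability $p_+$ and false negative probability $p_-$. Hence

$$\Pr(O=\top)=p_++(1-p_+-p_-)Z,\qquad Z=\Pr(\phi(S)=1).$$

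Unless $p_++p_-=1$, computing the outcome probability is equivalent to computing $Z$. We assume throughout that $\phi$ is not constant.

**Definition 1** (Terms and Sparsity)**.** The *terms* of $\phi$ are the members of $\mathcal A=\{A:c_A\ne0\}$, and $s=s(\phi)=|\mathcal A|$.

Möbius inversion gives $c_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\phi([m]\setminus B)$. The coefficients are thus integers of magnitude at most $2^m$.

**Definition 2** (Tractable Class)**.** A class $\Phi$ of Boolean functions is *tractable* if a bounded-error randomized algorithm computes $Z$ as a fraction, in polynomial time, for every $\phi\in\Phi$ and every model with rational parameters. The algorithm may use an advice string of length polynomial in $m$ that depends only on $\phi$.

The advice allows unlimited effort to be spent on compiling an observation module before it is joined with the components of a vehicle.

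### 3.2 Complexity Assumptions

Our theorems are unconditional. Each of the two corollaries uses one of the following hypotheses.

**Hypothesis 1** (Clique)**.** For every $c$ there is a $K$ such that, for all large $N$, no Boolean circuit of size $N^c$ decides whether an $N$-vertex graph has a $K$-clique.

**Hypothesis 2** (Satisfiability)**.** There is an $\varepsilon>0$ such that, for all large $N$, no circuit of size $2^{N^\varepsilon}$ decides all 3-SAT instances with at most $N$ variables and clauses in total.

Hypothesis 1 is the nonuniform, almost-everywhere form of FPT ≠ W[1] [11]. We do not use the Exponential Time Hypothesis, whose refutation was announced in October 2026. To our knowledge, the new satisfiability algorithms contradict neither hypothesis above. See [16, 17] for discussion of the assumptions that remain.

## 4 Exact Inference

### 4.1 Extending the Quickscore Variant

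Let $q_i(A)=\prod_{j\in A}(1-p_{i,j})$. Taking expectations in Eq. (1) gives

$$Z=\sum_{A\in\mathcal A}c_AQ_A,\qquad Q_A=\prod_{i=1}^n\bigl(1-\pi_i+\pi_iq_i(A)\bigr). \tag{2}$$

**Theorem 1** (Update for a Sparse Dependency)**.** *Given the terms and coefficients of $\phi$, the outcome probability and all posterior fault and symptom-cause probabilities can be computed with $O(sL)$ arithmetic operations.*

*Proof.* See A.1. □

This is Heckerman's argument applied term by term. Conjunctions give the original Quickscore algorithm, and disjunctions give the Quickscore Variant.

### 4.2 A Lower Bound for Arbitrary Algorithms

An algorithm that computes $Z$ need not use Eq. (2). Nevertheless, its answers let us search the set of terms.

**Lemma 1** (Minimizing over the Terms)**.** *Fix rationals $p,\delta\in(0,1)$. Let sets $B_1,\dots,B_r\subseteq[m]$ and nonnegative integers $d_{e,a}$ be given, for $1\le e\le r$ and $0\le a\le m$. Put*

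$$D(A)=\sum_{e=1}^r d_{e,|A\cap B_e|},\qquad D^*=\min_{A\in\mathcal A}D(A),\qquad n=m+\sum_{e,a}d_{e,a}.$$

*With $n+1$ evaluations of $Z$ and time polynomial in $n$ and $r$, one can compute a value that is never below $D^*$ and equals $D^*$ with probability at least $3/4$. In every evaluation, all nonzero cause probabilities equal $p$, and $\sum_i\pi_i\le\delta$.*

*Proof.* See A.2. □

Each summand of $D(A)$ is an arbitrary function of $|A\cap B_e|$, so it can depend on the parity of that number. Parities are enough to evaluate a random affine hash of $A$ and to score the result as a candidate clique.

**Theorem 2** (Reduction from Clique)**.** *Fix rationals $p,\delta\in(0,1)$. There is a randomized oracle algorithm that takes $m$, an integer $K\ge2$, and a graph whose number of vertices $N$ is a power of two. It runs in time polynomial in $m$, $K$ and $N$. Suppose that the oracle computes $Z$ for any function $\phi$ of $m$ symptoms with $s(\phi)\ge N^K$. Then:*

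1. *If the graph has no $K$-clique, the algorithm rejects.*
2. *If the graph has a $K$-clique, it accepts with probability at least $3/8$.*

*In every query, all nonzero cause probabilities equal $p$, and the probability that any fault is present is at most $\delta$.*

*Proof.* See A.3. □

The reduction knows nothing about $\phi$ except its number of arguments.

**Corollary 1** (Dichotomy for Exact Inference)**.** *Under Hypothesis 1, a class $\Phi$ is tractable if and only if the sparsity of its members is bounded by a polynomial in $m$. This remains true for models restricted as in Theorem 2, for any fixed $p$ and $\delta$.*

*Proof.* See A.4. □

For regular families the usual uniform assumptions suffice. Suppose that $\Phi$ contains a function $\phi_m$ for each $m$, and that a polynomial-time algorithm handles them without advice.

- If $\log s(\phi_m)/\log m\to\infty$, take $m=N$. For each fixed $K$, this decides $K$-Clique in randomized time $O(N^c)$, with $c$ independent of $K$.
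- If $\log s(\phi_m)\ge m^\varepsilon$, take $m$ polynomial in $N$. This decides Clique for unrestricted $K$, so NP = RP.

### 4.3 Unconditional Lower Bounds

**Variable Elimination.** Let $f(x)=\Pr(\phi(S)=1\mid x)$, where $x\in\{0,1\}^n$ indicates the present faults. An *elimination scheme* starts from any factorization of $f$. This is a set of real tables, over the fault variables and any finite auxiliary variables, whose product sums to $f$ over the auxiliary variables.

These tables and the $n$ prior tables $(1-\pi_i,\pi_i)$ form the leaves of a binary tree. Each inner node multiplies the tables of its children, and may sum out variables that occur in no leaf outside its subtree. The root yields $Z$. This covers variable elimination and junction tree propagation, including versions that first apply signed factorizations [18, 20, 23].

**Theorem 3** (Table Size)**.** *Let $s\ge2$ and $n\ge3\lceil\log_2s\rceil$. For all $(p_{i,j})\in(0,1)^{n\times m}$ outside a set of measure zero, every elimination scheme contains a table with at least $s$ entries. For every model, there is a scheme in which no table has more than $2s$ entries.*

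*Proof.* See A.5. □

The hard models can have size $O(m\log s)$, which is $O(m^2)$. For elimination schemes, the dichotomy therefore needs no hypothesis.

**Modular Summaries.** The Quickscore Variant condenses any group of faults into one running product. More generally, a *summary of dimension $d$* is a continuous map from the parameters of $n$ faults to $\mathbb R^d$ with the following property: groups with equal summaries give equal values of $Z$ whenever the same further faults are added to both.

**Theorem 4** (Dimension of a Summary)**.** *Let $s'$ be the number of nonempty terms of $\phi$. For $n\ge s'$, the smallest dimension of a summary is exactly $s'$.*

*Proof.* See A.6. □

In particular, one number suffices for groups of every size precisely when $\phi$ is a disjunction or the negation of one.

## 5 Approximate Inference

Theorem 2 uses exact values of $Z$. We now ask whether a rough estimate of the posterior is easier to obtain. In this section $\phi$ is *monotone*, so an additional symptom never turns the test off. The observation is noise-free.

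Call a set of symptoms true or false according to the value of $\phi$. The *width* $w$ is the largest size of a minimal true set. A *conflict system* is a list of pairs of symptom sets $(X_a,Y_a)$ such that each $X_a\cup Y_a$ is true, while every union of one set from each pair is false. Let $t$ be the largest number of pairs in a conflict system.

Large width makes a positive outcome hard to explain, and a large conflict system makes a negative outcome hard to explain. The next lemma shows that high sparsity forces one of the two.

**Lemma 2** (Structure of Monotone Dependencies)**.** *Let $\phi$ be monotone and let $\kappa=\max(w,t)$. Then*

$$\log_2s\le20\,\kappa^4\log_2^3(m+1).$$

*Proof.* See A.7. □

**Theorem 5** (Reduction from Satisfiability)**.** *For every monotone $\phi$ there are an outcome $v$ and an advice string of length polynomial in $m$ with the following property. Given the advice, any 3-SAT instance with at most $\kappa$ variables and clauses in total can be mapped in polynomial time to a model with a designated fault. The posterior probability of that fault given $\phi(S)=v$ is at most $1/8$ if the instance is satisfiable, and at least $7/8$ otherwise. All cause probabilities in the model are $0$ or $1$.*

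*Proof.* See A.8. □

**Corollary 2** (Dichotomy for Monotone Dependencies)**.** *Assume Hypothesis 2 and allow quasi-polynomial advice for each function. For a class of monotone functions with noise-free observations, the following are equivalent:*

1. *The sparsity is at most $2^{(\log m)^{O(1)}}$.*
2. *Posterior fault probabilities can be computed exactly in quasi-polynomial time.*
3. *They can be estimated within additive error $1/3$ in randomized quasi-polynomial time, for every model and every possible outcome.*

*Proof.* See A.9. □

**Example 1** (Approximation Helps at the Polynomial Scale)**.** Let $h\ge3$ and $m=h^h$. Form $h$ disjoint groups of $h$ symptoms. Let $\phi$ be true when a whole group is present or when any symptom outside the groups is present. Then $s=(2^h-1)^h+1$, which is superpolynomial in $m$. Under Hypothesis 1, exact inference is intractable.

The negative outcome is a union of $h^h$ events of the form $S\subseteq U$. The positive outcome is a union of $h$ conjunctions and one disjunction. Each of these events has sparsity at most $m$. Eq. (2) gives its probability, also after some of the independent random choices have been fixed, so we can sample conditionally on it. The method of Karp, Luby and Madras [14] then samples from the union, and thereby estimates the posterior, in polynomial time. Thus "quasi-polynomial" cannot be replaced by "polynomial" in Corollary 2.

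## 6 Related Work

Cooper [7] and Dagum and Luby [9] proved hardness of exact and approximate inference in general Bayesian networks. Their reductions choose the logical structure of the network. Here the function is prescribed, and only the faults can be chosen. On the algorithmic side, Quickscore [13] has been extended through auxiliary variables and signed factorizations [18, 20, 23], and through compilation [6]. These methods can exploit a favorable fault–symptom graph. We know of no earlier classification of the functions for which all graphs are tractable.

Non-cancelling inclusion–exclusion terms also govern the dichotomies of Dalvi and Suciu [10] for probabilistic databases and of Curticapean et al. [8] for counting subgraphs. There, a sum is hard because one surviving term is hard. Here every term takes linear time, and hardness follows from their number alone.

Sparsity in the basis of Eq. (1) is well studied in communication and query complexity. Buhrman and de Wolf [4] identified it with the rank of a communication matrix. Knop et al. [15] related it to decision trees, and Chattopadhyay et al. [5] related it to approximate sparsity. Those results concern restricted models of computation. Theorem 3 combines a noisy analogue of the rank identity with the standard cut bound for tensor networks, as in Austrin et al. [2].

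Theorem 2 uses interpolation in the manner of Valiant [21] and affine hashing as in Valiant and Vazirani [22]. Lemma 2 adapts the greedy decision trees of Ehrenfeucht and Haussler [12] and Knop et al. [15], together with a pairing argument of Alon et al. [1]. Yolov [25] bounded the number of maximal false sets in terms of matching minors, with an exponent that is exponential in the width. Conflict systems are a weaker structure than matching minors, and for them we obtain an exponent that is polynomial in the width.

## 7 Conclusion

The Quickscore Variant extends to every logical dependency with a short inclusion–exclusion expansion. Under Hypothesis 1, no exact polynomial-time algorithm covers any further class of dependencies, even when faults are rare. For elimination schemes the same limit holds unconditionally. For monotone dependencies and noise-free observations, under Hypothesis 2, approximation does not move the limit at the quasi-polynomial scale.

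These are worst-case results over the faults attached to an observation, and in the hard models one fault may cause many symptoms. Theorem 5 also uses extreme fault probabilities and very unlikely outcomes. We have not determined the best exponent of $s$ for arbitrary algorithms, the exact polynomial boundary when all causes are deterministic, or the complexity of approximation for non-monotone functions.

## Appendix A Proofs

### A.1 Proof of Theorem 1

Eq. (2) gives an arithmetic circuit of size $O(sL)$ for $P=\Pr(O=v)$. All its partial derivatives can be computed at a constant factor more cost [3]. Since $P$ is affine in each parameter, conditioning on a fault and then on one of its causes gives

$$\Pr(O=v,\ i\text{ present})=\pi_i\Bigl(P+(1-\pi_i)\frac{\partial P}{\partial\pi_i}\Bigr),$$

$$\Pr(O=v,\ i\text{ causes }j)=p_{i,j}\Bigl(\Pr(O=v,\ i\text{ present})+(1-p_{i,j})\frac{\partial P}{\partial p_{i,j}}\Bigr).$$

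The posteriors, whenever defined, are ratios of these numbers and $P$.

### A.2 Proof of Lemma 1

Let $\rho=1-p$. We use two kinds of fault, with all nonzero cause probabilities equal to $p$.

For each symptom $j$, create one fault that can cause only $j$. Draw its probability $\pi_j$ independently and uniformly from $\{k\delta/(4mn):k=1,\dots,4m\}$, and keep it fixed in all queries. Its factor in $Q_A$ is $z_j=1-p\pi_j$ if $j\in A$, and $1$ otherwise.

For each pair $(e,a)$, create $d_{e,a}$ faults that can cause exactly the symptoms in $B_e$. Give each the probability $1/(y+1-\rho^a)$, where $y\ge n/\delta$ is a parameter. Its factor in $Q_A$ is

$$\frac{y+\rho^{|A\cap B_e|}-\rho^a}{y+1-\rho^a}.$$

There are $n$ faults, each with probability at most $\delta/n$. Multiplying $Z$ by the known denominators gives the value of

$$G(y)=\sum_{A\in\mathcal A}c_A\prod_{j\in A}z_j\prod_{e,a}\bigl(y+\rho^{|A\cap B_e|}-\rho^a\bigr)^{d_{e,a}}. \tag{3}$$

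This polynomial has degree at most $n$. Query $n+1$ consecutive integers $y$, starting at $\lceil n/\delta\rceil$, and interpolate. All numbers have polynomial bit length. Output the smallest exponent of $y$ with a nonzero coefficient, or $\infty$ if $G=0$.

The powers of $\rho$ are distinct, so the factor indexed by $(e,a)$ in Eq. (3) vanishes at $y=0$ exactly when $a=|A\cap B_e|$. The lowest-order term of the last product is therefore $\lambda_Ay^{D(A)}$, where $\lambda_A\ne0$ does not depend on $z$. Hence the output is at least $D^*$. The coefficient of $y^{D^*}$ is

$$\sum_{A\in\mathcal A:\ D(A)=D^*}c_A\lambda_A\prod_{j\in A}z_j.$$

Different sets give different monomials, so this is a nonzero polynomial in $z$ of degree at most $m$. Each $z_j$ is uniform on $4m$ values. By the Schwartz–Zippel lemma [19], the coefficient vanishes with probability at most $1/4$.

### A.3 Proof of Theorem 2

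Write $N=2^\ell$ and identify the vertices with $\mathbb F_2^\ell$. Let $g(x,x')$ be $0$ if $x$ and $x'$ are distinct and adjacent, and $1$ otherwise. For $x=(x_1,\dots,x_K)\in\mathbb F_2^{K\ell}$, put

$$V(x)=\sum_{i<j}g(x_i,x_j).$$

Then $V(x)\ge0$, with equality exactly when $x$ lists a clique. Fourier expansion of each summand over $\mathbb F_2^{2\ell}$ gives

$$N^2V(x)=\sum_{e=1}^r\gamma_e(-1)^{\langle u_e,x\rangle},\qquad r=\binom K2N^2, \tag{4}$$

with vectors $u_e\in\mathbb F_2^{K\ell}$ and integers $|\gamma_e|\le N^2$. These are computable in polynomial time.

Choose $H\in\mathbb F_2^{K\ell\times m}$ and $b\in\mathbb F_2^{K\ell}$ independently and uniformly. Define $h(A)=H\mathbf 1_A+b$, and let $B_e$ be the support of $H^{\mathsf T}u_e$. Then

$$\langle u_e,h(A)\rangle\equiv|A\cap B_e|+\langle u_e,b\rangle\pmod2.$$

Set $d_{e,a}=N^2+\gamma_e(-1)^{a+\langle u_e,b\rangle}$, an integer between $0$ and $2N^2$. By Eq. (4),

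$$D(A)=rN^2+N^2V(h(A)).$$

Apply Lemma 1, and accept if its output is $rN^2$. The model has $O(mK^2N^4)$ faults, so the running time is polynomial. If there is no clique, then $D^*>rN^2$ and the algorithm rejects.

Suppose that $x^*$ lists a clique. Let $X$ count the terms $A\in\mathcal A$ with $h(A)=x^*$. The values $h(A)$ are uniform and pairwise independent. Thus $\mu=\mathbb E X=s/N^K\ge1$ and $\mathbb E X^2\le\mu+\mu^2$. By Cauchy–Schwarz,

$$\Pr(X>0)\ge\frac{\mu^2}{\mu+\mu^2}\ge\frac12.$$

When $X>0$ we have $D^*=rN^2$, and Lemma 1 finds this value with probability at least $3/4$.

### A.4 Proof of Corollary 1

If the sparsity is polynomial, use the terms and coefficients as advice and evaluate Eq. (2).

Otherwise, for every $K$, the class contains functions with arbitrarily large $m$ and $s\ge m^K$. For such a function, let $N$ be the largest power of two not exceeding $m$. If the class is tractable, Theorem 2 gives a randomized algorithm with advice for $K$-Clique on $N$ vertices. Repeat it until its error is below $2^{-N^2}$. Some choice of random bits then works for all graphs.

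Fixing these bits and the advice gives a circuit of size $(Km)^c$, where $c$ is independent of $K$. For $N\ge2K$, this size is at most $N^{2c}$. Such circuits exist for every $K$ and infinitely many $N$, contradicting Hypothesis 1.

### A.5 Proof of Theorem 3

Eq. (2) with $\pi=x$ gives

$$f(x)=\sum_{A\in\mathcal A}c_A\prod_{i:\,x_i=1}q_i(A). \tag{5}$$

This is a factorization with one auxiliary variable $A$. Eliminating the faults first uses tables with at most $2s$ entries.

For the lower bound, let $\ell=\lceil\log_2s\rceil$. For a set $I$ of at least $\ell$ faults, define the matrix

$$U_I[x_I,A]=\prod_{i\in I:\,x_i=1}q_i(A).$$

We claim that it has rank $s$ for almost all parameters. Choose $i_0,\dots,i_{\ell-1}\in I$ and set $1-p_{i_k,j}=\theta_j^{2^k}$, where $\theta_j=2^{-2^j}$. The products $\theta(A)=\prod_{j\in A}\theta_j$ are distinct. The rows of $U_I$ now include $(\theta(A)^e)_{A\in\mathcal A}$ for $0\le e<s$, which form a nonsingular Vandermonde matrix. The corresponding minor is therefore a nonzero polynomial in the parameters. Outside a set of measure zero, all the finitely many matrices $U_I$ have rank $s$.

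In any scheme, take a lowest node with at least $\ell$ prior tables in its subtree. It has fewer than $2\ell$ of them. If $I$ is the corresponding set of faults, then $I$ and its complement $J$ both have at least $\ell$ members. By Eq. (5), the matrix $f(x_I,x_J)$ equals $U_I\operatorname{diag}(c_A)U_J^{\mathsf T}$, which has rank $s$.

Now replace the prior tables by point masses at $x$. The table at the chosen node depends only on $x_I$. The result $f(x)$ is a linear function of that table, with coefficients depending only on $x_J$. The rank is thus at most the number of entries in the table.

### A.6 Proof of Theorem 4

The numbers $Q_A$ for the nonempty terms form a summary, since they multiply when groups of faults are joined.

Conversely, consider $1-q_i(A)$ as a polynomial in the cause probabilities of fault $i$. For distinct nonempty sets $A$, these polynomials are linearly independent. We can therefore fix cause probabilities for $s'$ faults so that the matrix $(1-q_i(A))_{i,A}$ is nonsingular. Give all other faults probability zero.

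The Jacobian of $\pi\mapsto(Q_A)$ at $\pi=0$ is, up to transposition, the negative of this matrix. The map is thus injective on a small open box of positive probabilities in $\mathbb R^{s'}$.

Add one fault, numbered $0$, that is certainly present. Then $Z=\sum_Ac_AQ_Aq_0(A)$. As a polynomial in the cause probabilities of this fault, $Z$ determines every $Q_A$. Any summary must therefore be injective on the box. By invariance of domain, its dimension is at least $s'$.

### A.7 Proof of Lemma 2

Let $M$ be the number of maximal false sets. We bound $s$ in terms of $M$, and then $M$ in terms of $t$.

*Bounding $s$.* Call the complements of the maximal false sets *clauses*. A set is true exactly when it meets every clause. We build a decision tree that queries individual symptoms.

At a node where the value of $\phi$ is undetermined, some clause is not met by the symptoms known to be present. Also, some minimal true set avoids all symptoms known to be absent. This set has at most $w$ members and meets every unmet clause in an unqueried symptom. Some unqueried symptom therefore lies in at least a fraction $1/w$ of the unmet clauses. Query it.

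Each answer "present" multiplies the number of unmet clauses by at most $1-1/w$. A path thus has at most $k=\lfloor w\ln M\rfloor+1$ such answers. A leaf is determined by the symptoms reported present on its path. If there are $j$ of them, its indicator expands into $2^j$ terms. Consequently,

$$s\le\sum_{j\le k}\binom mj2^j\le(2m+1)^{1+w\ln M}. \tag{6}$$

*Bounding $M$.* A *label* is a pair $(\{j\},Y)$ such that $j\notin Y$ and $\{j\}\cup Y$ is a minimal true set. There are at most $R=(m+1)^w$ labels.

A family $\mathcal G$ of maximal false sets *shatters* a set of labels if, for every choice of one side of each label, some member of $\mathcal G$ contains all chosen sides. Every shattered set is a conflict system. Hence the number $\operatorname{sh}(\mathcal G)$ of shattered sets is at most $(R+1)^t$.

We show by induction that every nonempty $\mathcal G$ satisfies

$$\operatorname{sh}(\mathcal G)\ge|\mathcal G|^\alpha,\qquad\alpha=1/\log_2(3R).$$

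A single member shatters the empty set of labels. If $|\mathcal G|\ge2$, form at least $|\mathcal G|/3$ disjoint pairs $(U,U')$ of members. For each pair choose $j\in U\setminus U'$. By maximality, $U'\cup\{j\}$ is true. Any minimal true subset of it contains $j$, and so gives a label $(\{j\},Y)$ with $j\in U$ and $Y\subseteq U'$.

Some label $(\{j\},Y)$ arises from at least $|\mathcal G|/(3R)$ pairs. Let $\mathcal G_0$ consist of the members containing $j$, and $\mathcal G_1$ of those containing $Y$. These families are nonempty and have at least $|\mathcal G|/(3R)$ members each. They are disjoint, because $\{j\}\cup Y$ is true. In particular, neither shatters a set containing this label.

A set shattered by either family is shattered by $\mathcal G$. A set shattered by both is still shattered by $\mathcal G$ after the label is added. Therefore

$$\operatorname{sh}(\mathcal G)\ge\operatorname{sh}(\mathcal G_0)+\operatorname{sh}(\mathcal G_1)\ge2\Bigl(\frac{|\mathcal G|}{3R}\Bigr)^\alpha=|\mathcal G|^\alpha.$$

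Applying this to all maximal false sets gives

$$\log_2M\le t\log_2^2(3R)\le9tw^2\log_2^2(m+1).$$

Insert this in Eq. (6), and use $\log_2(2m+1)\le2\log_2(m+1)$ and $\kappa\ge1$, to obtain the lemma.

### A.8 Proof of Theorem 5

Let the instance have $n_v\ge1$ variables and $n_c\ge1$ clauses, with $n_v+n_c\le\kappa$. We specify each fault by its odds $\pi_i/(1-\pi_i)$. The posterior weight of a fault configuration consistent with the outcome is proportional to the product of the odds of its present faults. Let $\omega=2^{n+3}$, where $n$ is the number of faults constructed.

*Case $\kappa=w$.* The advice is a minimal true set $T$ of size $w$, and $v=1$. Assign distinct symptoms of $T$ to the variables and clauses.

For each literal, create a fault with odds $\omega^{-2}$. It causes the symptom of its variable, the symptoms of the clauses containing the literal, and all unassigned symptoms of $T$. The designated fault causes all of $T$ and has odds $\omega^{-2n_v-1}$.

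No fault causes a symptom outside $T$, so the outcome occurs exactly when $S=T$. Without the designated fault, this takes at least $n_v$ literal faults. Exactly $n_v$ suffice if and only if the instance is satisfiable.

*Case $\kappa=t$.* The advice is a conflict system with $t$ pairs, and $v=0$. Different choices of sides give different unions, so $2^t\le2^m$ and the advice has polynomial length. Use one pair $(X_a,Y_a)$ for each variable $a$, and one further pair $(X_0,Y_0)$.

For each clause and each satisfying assignment of its variables, create a fault with odds $\omega^2$. It causes $X_0$, together with $X_a$ for each variable assigned true and $Y_a$ for each variable assigned false. The designated fault causes $Y_0$ and has odds $\omega^{2n_c-1}$.

By monotonicity and the definition of a conflict system, the outcome occurs exactly when the present faults never select both sides of a pair. A consistent configuration is therefore either the designated fault alone or a compatible set of partial assignments. Such a set has at most one member for each clause. It can have $n_c$ members if and only if the instance is satisfiable.

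*The posterior.* In both cases, if the instance is satisfiable, then one consistent configuration without the designated fault outweighs every consistent configuration with it by a factor of at least $\omega$. If the instance is unsatisfiable, the reverse holds. There are at most $2^n$ configurations, so the lighter alternative has posterior probability at most $2^n/\omega=1/8$. All parameters have polynomial bit length.

### A.9 Proof of Corollary 2

Theorem 1 shows that (1) implies (2), and (2) implies (3).

Suppose that (3) holds. Since $\kappa\le m$, the models of Theorem 5 have descriptions of length polynomial in $m$. An estimate within $1/3$ distinguishes a probability of at most $1/8$ from one of at least $7/8$. After amplification, fixing the advice and random bits gives circuits of size $2^{O((\log m)^c)}$ for 3-SAT instances of total size at most $\kappa$, where $c$ is a constant.

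If (1) fails, Lemma 2 shows that for every $C$ the class has members with arbitrarily large $m$ and $\kappa\ge(\log m)^C$. The circuits then have size $2^{O(\kappa^{c/C})}$ for infinitely many $\kappa$. Taking $C>c/\varepsilon$ contradicts Hypothesis 2.
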